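# Convex Clustering Without the Dimension: Optimal Robust Learning with a Transport Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering fits one centroid per observation by penalized least squares. It has a unique solution and does not need the number of clusters $k$, but its guarantees deteriorate with the dimension and under contamination. Recent work gives up convexity to gain robustness. We show that this is statistically unnecessary. We construct a convex penalty, independent of the data, under which every cluster holding a fraction $\alpha$ of the points is fitted with root mean squared error at most $\sigma\sqrt{2\log(1/\alpha)}+o(1)$, where $\sigma$ is the noise level in each direction. All other points may be chosen by an adversary who sees the cluster. For bounded centres, a sample size quadratic in the dimension suffices. The resulting risk $2\sigma^2\log k$ is minimax, including the constant, as $k\to\infty$. In contrast, no unweighted pairwise convex penalty beats a trivial estimator by more than a constant factor. In fixed dimension, the same guarantee is attained by a quadratic program.

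## I. Introduction

Given a data matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$, convex clustering [1], [2] computes
$$
\hat U=\arg\min_{U\in\mathbb R^{n\times d}}\ \tfrac12\|X-U\|_F^2+P(U) \tag{1.1}
$$
and groups the observations whose fitted centroids $\hat u_i$ are equal or close. The usual penalty is $P(U)=\sum_{i<l}w_{il}|u_i-u_l|$, where $|\cdot|$ is the Euclidean norm. For any fixed convex $P$, the solution is unique and is a 1-Lipschitz function of the data.

De et al. [3] identify high dimension combined with outliers as a main weakness of this approach. Their method, COMET, uses a median-of-means loss and a clipped penalty, and so is no longer convex. Its theory assumes bounded noise and no outliers. It controls the error on one block of $b$ points, divided by $2ndb$, and under that normalization the unprocessed data are consistent too. They leave open structured contamination, higher dimensions and weaker noise assumptions.

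This raises a basic question: **can an estimator of the form (1.1), with a fixed convex penalty, be accurate in high dimension under arbitrary contamination?**

There is a good reason for doubt. To remove the noise from one point, a pairwise penalty must pull on it with a force of order $\sigma\sqrt d$. It then pulls different clusters together with a force of the same order. Theorem 3 below makes this obstruction precise.

We show that the answer is nevertheless yes. The obstruction comes from the pairwise form of the penalty. Our penalty makes the observations share a single Gaussian distribution of residuals, and each observation receives mass $1/n$ of it. Outliers cannot take more than their share, however far away they lie. A cluster of proportion $\alpha$ is therefore left with a piece of the Gaussian of mass $\alpha$. By Talagrand's inequality, every such piece is within Wasserstein distance $\sigma\sqrt{2\log(1/\alpha)}$ of the whole Gaussian, in every dimension. It can thus absorb nearly all of the cluster's noise.

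On its own, this argument needs exponentially many samples. To reduce the number to a polynomial, we penalize the *depth* of the transport potential. Fusing a cluster adds one unit of depth, whatever the outliers have done, and potentials of small depth cannot overfit.

## II. Contributions

- **Dimension-Free Robustness:** We give a convex penalty whose error on a cluster of proportion $\alpha$ is at most $\sigma\sqrt{2\log(1/\alpha)}$ plus an explicit remainder, under any number of adversarial outliers (Theorem 2, the main result). For fixed $\alpha$ and bounded centres, the remainder vanishes when $d^2=o(n)$. If the data have bounded second moments, $d=o(n)$ suffices.
- **A Tractable Version:** A quadratic program satisfies a deterministic bound with the same leading term and no restriction on the centres (Theorem 1).
- **Optimality:** No estimator improves the constant $2$. Every unweighted pairwise convex penalty has worst-case risk at least a constant times $\sigma^2d$ (Theorem 3).
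- **Cluster Recovery:** Rounding recovers $k$ and attains the optimal misclustering exponent at a separation independent of $d$ (Corollary 2.2). The transport penalty also separates two arbitrarily close balls exactly, without weights (Theorem 4).

## III. Related Works

**Convex Clustering:** Prediction bounds go back to Tan and Witten [4]. Rosen and Xu [5] sharpen them and treat general affinity graphs. For uniform weights, centres of norm at most $M$ and $d\le n$, their squared error per point is $O(\sigma M\sqrt{d\log(nd)})$, without outliers. Recovery theorems [6], [7] require a separation at least of the order of the cluster radius, which is $\sigma\sqrt d$ for Gaussian noise. Sun et al. [8] prove that a Huber loss gives breakdown point $1/2$. Dunlap and Mourrat show that uniform weights cannot separate nearby balls [9], although local weights can [10].

**Robust and Adaptive Estimation:** Charikar, Steinhardt and Valiant [11] handle a majority of outliers by alternating a convex program, with one parameter per point, with outlier removal. Diakonikolas, Kane and Stewart [12] show that $\sqrt{\log(1/\alpha)}$ is the optimal order of error for list-decodable Gaussian mean estimation. Iterative methods attain the optimal misclustering exponent from a good initialization [13], including under contamination [14]. Saha and Guntuboyina [15] denoise clustered data by a convex program over mixing measures, with bounds containing factors exponential in $d$. Dimension-free robust estimators were therefore known. To our knowledge, none of the form (1.1) was.

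**Optimal Transport:** The functional (4.1) below is the maximal correlation studied in risk theory [16]. Its proximal map is closely tied to Wasserstein projection in the convex order [17], [18] and to metric extrapolation [19]. Its discrete form appears in Brenier's model of sticky particles [20] and is an orbit regularizer in the sense of [21]. Calibrating a penalty by the noise distribution is the idea behind SLOPE [22]. Other transport denoisers appear in [23], [24], and convex networks are used as transport potentials in [25]. Our contribution is the depth penalty and the statistical guarantees for clustering and contamination.

## IV. Proposed Method

We measure the data in units of the noise level, so that $\sigma=1$, and write $\gamma=N(0,I_d)$.

For a reference law $\nu_0$ with finite second moment, define the **transport penalty**
$$
P_{\nu_0}(U)=n\max\big\{\mathbb E\langle u_I,Z\rangle:\ I\text{ uniform on }\{1,\dots,n\},\ Z\sim\nu_0\big\}, \tag{4.1}
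$$
where the maximum is over couplings. It is convex, being a maximum of linear functions.

If $\nu_0$ is the empirical law of the rows $g_1,\dots,g_n$ of a matrix $G$, then $P_{\nu_0}$ is the support function of $\{\Pi G:\Pi\text{ doubly stochastic}\}$. In this case (1.1) becomes the quadratic program
$$
\hat U=X-\hat\Pi G,\qquad \hat\Pi\in\arg\min_{\Pi\text{ doubly stochastic}}\|X-\Pi G\|_F^2 . \tag{4.2}
$$
For $d=1$ and $g_i=\lambda(2i-n-1)$, the penalty equals $\lambda\sum_{i<l}|u_i-u_l|$. Thus (4.1) extends ordinary convex clustering on the line. We propose to draw the $g_i$ from $\gamma$.

For high dimensions we modify the Kantorovich dual of (4.1). Fix $M\ge1$ and $\eta\in(0,1]$, and put
$$
\rho=\sqrt d+\sqrt{2\log n},\qquad \mathbb B=\{z:|z|\le\rho\},\qquad \bar\gamma=\gamma(\,\cdot\mid\mathbb B).
$$
Consider pairs $(f,t)$ consisting of a function $f:\mathbb B\to\mathbb R$ and a number $t\ge0$, called its *depth*. Let $\mathcal N$ be the smallest convex set of such pairs that contains $(0,0)$ and is closed under the operations
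$$
(f,t)\longmapsto\big(\max\{f,\ \langle u,\cdot\rangle+a\}-a_+,\ \ t+1\big),\qquad |u|\le M,\quad |a|\le2M\rho. \tag{4.3}
$$
Here $a_+=\max(a,0)$. Every $f$ that occurs is convex and $M$-Lipschitz, with $f(0)=0$. Write $f^*(u)=\max_{z\in\mathbb B}\{\langle u,z\rangle-f(z)\}$. The **depth-penalized transport penalty** is
$$
P_{M,\eta}(U)=\inf_{(f,t)\in\mathcal N}L(U,f,t),\qquad L(U,f,t)=\sum_{i=1}^nf^*(u_i)+n\int f\,d\bar\gamma+n\eta t. \tag{4.4}
$$
Since $L$ is jointly convex and $\mathcal N$ is convex, $P_{M,\eta}$ is convex. We have $f^*\ge0$, and $\int f\,d\bar\gamma\ge0$ by Jensen's inequality. Hence $0\le P_{M,\eta}(U)\le\rho\sum_i|u_i|$. The penalty is invariant under rotations and row permutations. It does not depend on the data, on $k$, or on the number of outliers.

> **Algorithm 1: Transport Convex Clustering**
>
> **Input:** Data $X$. For rounding only, a radius $s$ and a minimum cluster proportion $\alpha$.
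>
> 1. Compute $\hat U$ from (1.1) with penalty (4.1) or (4.4).
> 2. Call $\hat u_i$ a *core* if at least $\alpha n/2$ rows of $\hat U$ lie within distance $2s$ of it.
> 3. Choose a maximal set of cores with pairwise distances greater than $6s$.
> 4. Assign each $i$ to the chosen core nearest to $\hat u_i$.

## V. Theoretical Properties

Throughout, $C$ denotes a universal constant that may change from line to line, and $W_2$ is the quadratic Wasserstein distance. For a nonempty index set $S$, write
$$
\langle A,B\rangle_S=\frac1{|S|}\sum_{i\in S}\langle a_i,b_i\rangle,\qquad \|A\|_S^2=\langle A,A\rangle_S .
$$
Thus $\|\hat U-\mu\|_S$ is the root mean squared distance from $\mu$ of the fitted centroids in $S$. There is no division by $d$.

We write $\zeta\preceq\nu$ if $\int\varphi\,d\zeta\le\int\varphi\,d\nu$ for every convex $\varphi$. A fixed index set $S$ is a **cluster with centre $\mu$** if $x_i=\mu+\epsilon_i$ for $i\in S$, where the $\epsilon_i$ are independent and each has law $\preceq\gamma$. Up to a universal rescaling, this includes all centred sub-Gaussian noise [26], and in particular the noise model of [3].

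### A. Finite Sample Error Bounds

**Theorem 1.** *Let $\hat U$ solve (1.1) with penalty (4.1). Take any $X$, any set $S$ of size $\alpha n\ge1$ and any $\mu\in\mathbb R^d$. Let $\zeta_S$ be the empirical law of $(x_i-\mu)_{i\in S}$. Then for every $\zeta\preceq\gamma$,*
$$
\|\hat U-\mu\|_S\le\sqrt{2\log(1/\alpha)}+W_2(\zeta_S,\zeta)+\frac{W_2(\nu_0,\gamma)}{\sqrt\alpha}.
$$

The rows outside $S$ do not appear on the right. Suppose that $d$ and $\alpha$ are fixed, the noise is i.i.d. with law $\zeta$, and $\hat U$ is given by (4.2) with Gaussian $G$. Then both Wasserstein terms tend to zero as $n\to\infty$. In general, however, they are small only when $n$ is at least exponential in $d$. Our main theorem removes this requirement.

**Theorem 2.** *Let $\hat U$ solve (1.1) with penalty (4.4). Let $n\ge2$ and $\Lambda\in[1,\infty]$, and suppose that*
$$
n\ge\min\Big\{\frac{M^6\rho^4}{\eta^6},\ \frac{M^8\Lambda^4\rho^2}{\eta^8}\Big\}. \tag{5.1}
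$$
*Then every cluster $S$ of size $\alpha n$ with centre $|\mu|\le M$ satisfies*
$$
\Big(\mathbb E\sup_X\|\hat U-\mu\|_S^2\Big)^{1/2}\le\sqrt{2\log(1/\alpha)}+C\sqrt{\eta/\alpha}. \tag{5.2}
$$
*The supremum is over all choices of the rows outside $S$ for which $\|X\|_{\rm op}\le\Lambda\sqrt n$, and is zero if there are none. For $\Lambda=\infty$ those rows are unrestricted.*

The supremum is inside the expectation, so the adversary may see the noise. Two choices of $\eta$ satisfy (5.1), provided they are at most $1$.

- For unrestricted outliers, take $\eta=M(\rho^4/n)^{1/6}$. For fixed $M$, this tends to zero when $d^2=o(n)$.
- For fixed $M$ and $\Lambda<\infty$, take $\eta=M(\Lambda^4\rho^2/n)^{1/8}$. This tends to zero throughout the regime $d=o(n)$ of [3].

Since the other clusters can be regarded as outliers, Theorem 2 applies to each cluster separately. For disjoint clusters $S_1,\dots,S_k$ with centres $\mu_1,\dots,\mu_k$, define the risk
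$$
\mathcal R=\mathbb E\ \frac1{\sum_j|S_j|}\sum_{j=1}^k\sum_{i\in S_j}|\hat u_i-\mu_j|^2 .
$$

**Corollary 2.1.** *Assume (5.1) with $\Lambda=\infty$, and $|\mu_j|\le M$ for all $j$. Suppose at most $\beta n$ rows lie outside the clusters, where $\beta<1$, and let these rows be arbitrary. With $K=k/(1-\beta)$,*
$$
\sqrt{\mathcal R}\le\sqrt{2\log K}+C\sqrt{K\eta}.
$$

This requires neither separation nor balanced cluster sizes. With separation, the labels are recovered too.

**Corollary 2.2.** *In the setting of Corollary 2.1, let the noise be $N(0,I_d)$ and let every cluster have at least $\alpha n$ points. Suppose there are at most $\alpha n/4$ outliers, independent of the noise. Let $r$ be the right side of (5.2). For $\delta\in(0,1)$, run Algorithm 1 with $s=r+\sqrt{2\log(8/(\alpha\delta))}$.*

*If $D=\min_{j\ne l}|\mu_j-\mu_l|>12s$, then on an event $\Omega$ of probability at least $1-\delta$ the algorithm chooses exactly one core for each cluster. Moreover, every point $i$ of a cluster satisfies*
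$$
\mathbb P(\Omega\text{ holds and }i\text{ is misassigned})\le\exp\{-(D-8s)^2/8\}.
$$

Take $\alpha\asymp1/k$, $\eta\le\alpha$ and $\delta$ fixed. The exponent is then $(1-o(1))D^2/8$ as soon as $D/\sqrt{\log k}\to\infty$. This is the optimal exponent even without outliers [13].

### B. Optimality and Exact Fusion

**Theorem 3.** *Let the noise be $N(0,I_d)$, with no outliers and at most $k\ge2$ centres, all of norm at most $M$.*

*(a) If $M^2\ge2\log k$, then for all $n$ and $\delta\in(0,1)$, every estimator has worst-case risk at least*
$$
2\log k\cdot(1-\delta)\Big(1-2\sqrt{(\log k)/d}-2k^{-\delta^2/16}\Big).
$$

*(b) Let $n$ be even and $P(U)=\sum_{i<l}\varphi(u_i-u_l)$, where $\varphi:\mathbb R^d\to\mathbb R$ is convex and even and may depend on $n,d,M$. Then (1.1) has worst-case risk at least $\min(M^2,d)/324$, already for $k=2$.*

Suppose that $k\to\infty$, $d/\log k\to\infty$, $\log K\sim\log k$, $M^2\ge2\log k$ and $n\ge(KM)^6\rho^4$. Part (a) and Corollary 2.1 show that the minimax risk is $(2+o(1))\log k$ and that penalty (4.4) attains it. In particular, neither convexity nor any fixed fraction of adversarial outliers costs anything to first order.

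For comparison with part (b), the trivial estimators $\hat U=0$ and $\hat U=X$ have worst-case risks $M^2$ and $d$.

The transport penalty also produces exact ties between centroids.

**Theorem 4.** *Fix $d\ge1$ and $R>1$. Let the $x_i$ be i.i.d. uniform on the union of the unit balls centred at $\pm Re_1$. Use penalty (4.1) with $\nu_0=N(0,\lambda^2I_d)$, where $1<\lambda\sqrt{2/\pi}<R$. Almost surely, for all large $n$, the matrix $\hat U$ has exactly two distinct rows, one for each ball.*

For $d\ge2$ and $R$ close to $1$, unweighted sum-of-norms clustering has no interval of tuning parameters with this property [9]. All proofs are in the supplementary material.

### C. Computational Complexity and Other Competing Methods

| Method | Squared error per point | Outliers covered |
|---|---|---|
| Uniform sum of norms [5] | $O(M\sqrt{d\log(nd)})$ for $d\le n$ | none |
| Huber convex clustering [8] | breakdown guarantee | fewer than half |
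| COMET [3] | bound on one block | none |
| Program (4.2), fixed $d$ | $2\log K+o(1)$ | any fraction below one |
| Penalty (4.4), $d^2=o(n)$, fixed $M,K$ | $2\log K+o(1)$ | any fraction below one |

Problem (4.2) is a convex quadratic program in $n^2$ variables, so it is solvable in polynomial time. We do not know an efficient way to evaluate (4.4), and we do not expect one in general. Random rows of $\hat U$ solve list-decodable Gaussian mean estimation with error $O(\sqrt{\log(1/\alpha)})$, a task for which [12] proves superpolynomial statistical query lower bounds.

## VI. Limitations

The polynomial sample size and the polynomial running time belong to different penalties. Theorem 2 needs a bound on the centres, and the exponents in (5.1) are probably not optimal. Both penalties need an upper bound on the noise level. Heavy-tailed noise is covered only through the term $W_2(\zeta_S,\zeta)$ in Theorem 1. The lower bound for pairwise penalties does not cover data-dependent weights. This paper contains no experiments.

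## VII. Conclusion

Least squares with a fixed convex penalty can cluster at the minimax risk, without knowing the number of clusters and under any fixed fraction of adversarial outliers. The dependence on dimension in classical unweighted convex clustering comes from penalizing pairs. It remains open whether a fixed convex penalty can attain these guarantees with polynomially many samples when the centres are unbounded.

## References

[1] K. Pelckmans, J. De Brabanter, J. Suykens, B. De Moor, "Convex clustering shrinkage," PASCAL Workshop, 2005.

[2] T. Hocking, A. Joulin, F. Bach, J.-P. Vert, "Clusterpath: an algorithm for clustering using convex fusion penalties," ICML, 2011.

[3] S. De, K. Chowdhury, B. Mandal, S. Ghosh, S. Das, D. Paul, S. Chakraborty, "Convex clustering redefined: robust learning with the median of means estimator," arXiv:2511.14784.

[4] K. M. Tan, D. Witten, "Statistical properties of convex clustering," *Electron. J. Stat.*, 2015.

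[5] S. Rosen, J. Xu, "Affinity graph connectivity in convex clustering," arXiv:2605.24673.

[6] T. Jiang, S. Vavasis, C. W. Zhai, "Recovery of a mixture of Gaussians by sum-of-norms clustering," *JMLR*, 2020.

[7] D. Sun, K.-C. Toh, Y. Yuan, "Convex clustering: model, theoretical guarantee and efficient algorithm," *JMLR*, 2021.

[8] Q. Sun et al., "Resistant convex clustering: how does the fusion penalty enhance resistance?" *Electron. J. Stat.*, 2025.

[9] A. Dunlap, J.-C. Mourrat, "Sum-of-norms clustering does not separate nearby balls," *JMLR*, 2024.

[10] A. Dunlap, J.-C. Mourrat, "Local versions of sum-of-norms clustering," arXiv:2109.09589.

[11] M. Charikar, J. Steinhardt, G. Valiant, "Learning from untrusted data," STOC, 2017.

[12] I. Diakonikolas, D. Kane, A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," STOC, 2018.

[13] Y. Lu, H. Zhou, "Statistical and computational guarantees of Lloyd's algorithm and its variants," arXiv:1612.02099.

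[14] S. Jana, K. Yang, S. Kulkarni, "Adversarially robust clustering with optimality guarantees," arXiv:2306.09977.

[15] S. Saha, A. Guntuboyina, "On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising," *Ann. Statist.*, 2020.

[16] I. Ekeland, A. Galichon, M. Henry, "Comonotonic measures of multivariate risks," *Math. Finance*, 2012.

[17] A. Alfonsi, J. Corbetta, B. Jourdain, "Sampling of probability measures in the convex order by Wasserstein projection," *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

[18] N. Gozlan, N. Juillet, "On a mixture of Brenier and Strassen theorems," *Proc. London Math. Soc.*, 2020.

[19] T. Gallouët, A. Natale, G. Todeschi, "Metric extrapolation in the Wasserstein space," arXiv:2407.10516.

[20] Y. Brenier, "A modified least action principle allowing mass concentrations for the early universe reconstruction problem," *Confluentes Math.*, 2011.

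[21] R. Negrinho, A. Martins, "Orbit regularization," NeurIPS, 2014.

[22] W. Su, E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, 2016.

[23] N. García Trillos, B. Sen, "A new perspective on denoising based on optimal transport," arXiv:2312.08135.

[24] J. Hiew, T. Lim, B. Pass, M. Cruz de Souza, "Data denoising with self consistency, variance maximization, and the Kantorovich dominance," arXiv:2502.02925.

[25] A. Makkuva, A. Taghvaei, S. Oh, J. Lee, "Optimal transport mapping via input convex neural networks," ICML, 2020.

[26] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588.

[27] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

[28] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[29] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, 2000.

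[30] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[31] R. Vitale, "Some comparisons for Gaussian processes," *Proc. Amer. Math. Soc.*, 2000.

## Appendix: Supplementary Material

### A. Standard facts

**(F1)** [27] The relation $\zeta\preceq\nu$ holds if and only if there are $e\sim\zeta$ and $Y\sim\nu$ with $\mathbb E[Y\mid e]=e$.

**(F2)** [28] We have $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. In particular, a probability measure $\nu\le\gamma/\alpha$ satisfies $W_2(\nu,\gamma)\le\sqrt{2\log(1/\alpha)}$.

**(F3)** [29] If $A$ is convex and $\gamma(A)>0$, the $W_2$-optimal map from $\gamma$ to $\gamma(\cdot\mid A)$ is 1-Lipschitz.

**(F4)** [30] An $\ell$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $\ell^2$, and $\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/(2\ell^2)}$ for $t\ge0$. Consequently, for $N$ such functions, $\max_j(F_j-\mathbb EF_j)_+$ has $L^2$ norm at most $C\ell\sqrt{\log(2N)}$.

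**(F5)** (Sudakov–Fernique [31].) If Gaussian vectors $Y,Y'$ have equal means and $\operatorname{Var}(Y_a-Y_b)\le\operatorname{Var}(Y'_a-Y'_b)$ for all $a,b$, then $\mathbb E\max_aY_a\le\mathbb E\max_aY'_a$.

**(F6)** (Sudakov minoration and symmetrization [30].) For a probability measure $Q$, let $\Xi_Q$ be the centred linear Gaussian process on $L^2(Q)$ with $\mathbb E\,\Xi_Q(f)^2=\int f^2dQ$. Suppose $\mathbb E\sup_{f\in\mathcal F}\Xi_Q(f)\le W$ for every $Q$. Then $\mathcal F$ contains a $\delta$-net in $L^2(Q)$ of size $N$ with $\log N\le CW^2/\delta^2$. Also, for i.i.d. $z_1,\dots,z_m\sim Q$,
$$
\mathbb E\sup_{f\in\mathcal F}\Big[\frac1m\sum_if(z_i)-\int f\,dQ\Big]\le\frac{CW}{\sqrt m}.
$$

We also use the optimality condition $X-\hat U\in\partial P(\hat U)$, that is,
$$
P(U')-P(\hat U)\ge\sum_{i=1}^n\langle x_i-\hat u_i,\ u_i'-\hat u_i\rangle\qquad\text{for all }U'. \tag{A.1}
$$
Given $S$ and $\mu$, put $m=|S|=\alpha n$, and let $\Delta_i=\hat u_i-\mu$ and $\epsilon_i=x_i-\mu$ for $i\in S$. Let $U^S$ be $\hat U$ with every row in $S$ replaced by $\mu$. Taking $U'=U^S$ in (A.1) gives
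$$
\|\Delta\|_S^2\le\langle\Delta,\epsilon\rangle_S+\frac{P(U^S)-P(\hat U)}m. \tag{A.2}
$$

### B. Proof of Theorem 1

Let $(I,Z)$ be an optimal coupling in (4.1) for $U^S$. Let $\nu$ be the law of $Z$ given $I\in S$, so that $\nu\le\nu_0/\alpha$.

Take any coupling $(J,Z')$ of the uniform law on $S$ with $\nu$. Using it in place of $(I,Z)$ on the event $\{I\in S\}$ preserves both marginals. Hence
$$
P(\hat U)\ge n\,\mathbb E\big[\langle\hat u_I,Z\rangle\mathbf 1_{I\notin S}\big]+m\,\mathbb E\langle\hat u_J,Z'\rangle=P(U^S)+m\,\mathbb E\langle\Delta_J,Z'\rangle .
$$
By (A.2),
$$
\mathbb E|\Delta_J|^2\le\mathbb E\langle\Delta_J,\epsilon_J-Z'\rangle. \tag{A.3}
$$

It remains to choose the coupling. Apply to $\nu$ the transition kernel of an optimal coupling from $\nu_0$ to $\gamma$, and call the resulting law $\nu'$. Since $\nu\le\nu_0/\alpha$, we have
$$
\nu'\le\gamma/\alpha,\qquad W_2^2(\nu,\nu')\le W_2^2(\nu_0,\gamma)/\alpha .
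$$
Form a Markov chain $J\to e\to Y\to Y'\to Z'$ with $e\sim\zeta$, $Y\sim\gamma$, $Y'\sim\nu'$ and $Z'\sim\nu$. Choose the pairs $(\epsilon_J,e)$, $(Y,Y')$ and $(Y',Z')$ to be $W_2$-optimal. By (F1), choose $(e,Y)$ with $\mathbb E[Y\mid e]=e$.

The Markov property gives $\mathbb E\langle\Delta_J,e-Y\rangle=0$. Write
$$
\epsilon_J-Z'=(\epsilon_J-e)+(e-Y)+(Y-Y')+(Y'-Z')
$$
and apply Cauchy–Schwarz to the other three terms in (A.3). This yields
$$
\|\Delta\|_S\le W_2(\zeta_S,\zeta)+W_2(\gamma,\nu')+W_2(\nu',\nu).
$$
Fact (F2) completes the proof. ∎

### C. Proof of Theorem 2

We first show that depth controls Gaussian complexity. Expected suprema are understood as suprema of expected maxima over finite subsets.

**Lemma 1.** *For every probability measure $Q$ on $\mathbb B$,*
$$
\mathbb E\sup_{(f,t)\in\mathcal N}\big[\Xi_Q(f)-6M\rho\,t\big]\le M\rho .
$$

*Proof.* Let $\mathcal N_0=\{(0,0)\}$. Let $\mathcal N_{j+1}$ be the convex hull of $(0,0)$ and all images of $\mathcal N_j$ under (4.3). These sets increase, and their union is $\mathcal N$. We prove the bound for each $\mathcal N_j$ by induction. It is trivial for $j=0$.

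Write $\Xi=\Xi_Q$ and $\ell=\langle u,\cdot\rangle+a$. Let $H$ be the maximum of
$$
\Xi(\max\{f,\ell\})-a_+\Xi(1)-6M\rho(t+1)
$$
over finitely many choices of $(f,t)\in\mathcal N_j$ and admissible $(u,a)$. By linearity of $\Xi$, it suffices to show that $\mathbb EH_+\le M\rho$.

Pointwise,
$$
(\max\{f,\ell\}-\max\{f',\ell'\})^2\le(f-f')^2+(\ell-\ell')^2 .
$$
So (F5) compares $\Xi(\max\{f,\ell\})-6M\rho t$ with $\Xi(f)+\Xi'(\ell)-6M\rho t$, where $\Xi'$ is an independent copy of $\Xi$. Moreover,
$$
\mathbb E\sup_\ell\Xi'(\ell)\le M\Big(\int|z|^2dQ\Big)^{1/2}+2M\rho\le3M\rho,\qquad \mathbb E\sup_a|a_+\Xi(1)|\le2M\rho .
$$
With the induction hypothesis, we get $\mathbb EH\le M\rho+3M\rho+2M\rho-6M\rho=0$.

Each function $\max\{f,\ell\}-a_+$ is bounded in absolute value by $M\rho$. Thus $\operatorname{Var}H\le M^2\rho^2$ by (F4), and $\mathbb EH_+\le\mathbb E|H-\mathbb EH|\le M\rho$. ∎

Now set
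$$
\tau=\min\Big\{\frac{M\rho}\eta,\ \frac{M^2\Lambda^2}{\eta^2}\Big\}\ge1,\qquad \mathcal F=\{f:(f,t)\in\mathcal N\text{ for some }t\le4\tau\}.
$$
By Lemma 1, (F6) applies to $\mathcal F$ with $W=25M\rho\tau$. Condition (5.1) says that $\sqrt n\ge M^2\rho\tau/\eta^2$. Therefore
$$
\frac W{\sqrt n}\le\frac{25\eta^2}M,\qquad \frac1{\sqrt n}\le\frac{\eta^2}{M^2}. \tag{A.4}
$$

Steps 1 to 3 are deterministic. Fix any $X$ with $\|X\|_{\rm op}\le\Lambda\sqrt n$, and choose $(\hat f,\hat t)\in\mathcal N$ with
$$
L(\hat U,\hat f,\hat t)\le P(\hat U)+n\eta. \tag{A.5}
$$

**Step 1: the fitted potential belongs to $\mathcal F$.** Let $\tilde x_i$ be the projection of $x_i$ onto $\mathbb B$. Then $\rho|x_i-\tilde x_i|=\langle x_i-\tilde x_i,\tilde x_i\rangle$. Evaluating at $U=X-\tilde X$ and $(f,t)=(0,0)$ shows that the minimum in (1.1) is at most
$$
\sum_i\Big(\langle x_i,\tilde x_i\rangle-\tfrac12|\tilde x_i|^2\Big).
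$$
On the other hand, $\hat f^*(\hat u_i)\ge\langle\hat u_i,\tilde x_i\rangle-\hat f(\tilde x_i)$ gives
$$
\tfrac12|x_i-\hat u_i|^2+\hat f^*(\hat u_i)\ge\langle x_i,\tilde x_i\rangle-\tfrac12|\tilde x_i|^2-\hat f(\tilde x_i).
$$
Sum over $i$, and use (A.5) and $\int\hat f\,d\bar\gamma\ge0$, to obtain
$$
\eta\hat t\le\eta+\frac1n\sum_i\hat f(\tilde x_i). \tag{A.6}
$$
Since $\hat f\le M\rho$, this implies $\hat t\le2M\rho/\eta$.

If $\Lambda<\infty$, we claim that every $(f,t)\in\mathcal N$ satisfies
$$
\frac1n\sum_if(\tilde x_i)_+^2\le M^2\Lambda^2t .
$$
The pairs with this property form a convex set containing $(0,0)$. If $g$ is obtained from $f$ by (4.3), then $g\le\max\{f,\langle u,\cdot\rangle\}$, so $g_+^2\le f_+^2+\langle u,\cdot\rangle^2$. Since $\|\tilde X\|_{\rm op}\le\|X\|_{\rm op}$, the property is preserved by (4.3). This proves the claim.

Now (A.6) gives $\hat t\le1+(M\Lambda/\eta)\sqrt{\hat t}$, and hence $\hat t\le4M^2\Lambda^2/\eta^2$. In all cases $\hat t\le4\tau$, so $\hat f\in\mathcal F$.

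**Step 2: fusing the cluster costs one unit of depth.** For $f\in\mathcal F$, put
$$
h_f=f-\langle\mu,\cdot\rangle,\qquad q(f)=\min\Big\{\int h_f\,d\nu:\ \nu\text{ a probability measure},\ \nu\le\bar\gamma/\alpha\Big\}.
$$
Let $a$ be the smallest number with $\bar\gamma(h_f\le a)\ge\alpha$. Since $|h_f|\le2M\rho$, we have $|a|\le2M\rho$.

There is a *convex* set $A_f\subset\mathbb B$ with
$$
\{h_f<a\}\subset A_f\subset\{h_f\le a\},\qquad\bar\gamma(A_f)=\alpha .
$$
Indeed, if $\{h_f=a\}$ is null, take $A_f=\{h_f\le a\}$. Otherwise $a=\min h_f$, because all higher level sets of a convex function are null. In that case intersect $\{h_f\le a\}$ with a suitable half-space.

Every admissible $\nu$ satisfies $\int h_f\,d\nu\ge a-\alpha^{-1}\int(a-h_f)_+\,d\bar\gamma$, with equality for $\nu_f=\gamma(\cdot\mid A_f)$. Thus
$$
q(f)=\int h_f\,d\nu_f=a-\frac1\alpha\int(a-h_f)_+\,d\bar\gamma. \tag{A.7}
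$$

Apply this to $f=\hat f$, and set
$$
g=\max\{\hat f,\langle\mu,\cdot\rangle+a\}=\hat f+(a-h_{\hat f})_+ .
$$
Then $(g-a_+,\hat t+1)\in\mathcal N$. Adding a constant to the potential does not change $L$, so $P(U^S)\le L(U^S,g,\hat t+1)$.

We have $g^*(\mu)\le-a$. We also have $g^*\le\hat f^*$ everywhere, so *no row outside $S$ becomes more expensive*. By (A.5) and (A.7),
$$
\begin{aligned}
P(U^S)-P(\hat U)&\le2n\eta-\sum_{i\in S}\hat f^*(\hat u_i)-ma+n\int(a-h_{\hat f})_+\,d\bar\gamma\\
&=2n\eta-\sum_{i\in S}\hat f^*(\hat u_i)-m\,q(\hat f).
\end{aligned}
$$
For any $Z=(z_i)_{i\in S}$ with rows in $\mathbb B$, we have $\hat f^*(\hat u_i)\ge\langle\Delta_i,z_i\rangle-h_{\hat f}(z_i)$. Substituting into (A.2) gives
$$
\|\Delta\|_S^2\le\langle\Delta,\epsilon-Z\rangle_S+\frac1m\sum_{i\in S}h_{\hat f}(z_i)-q(\hat f)+\frac{2\eta}\alpha. \tag{A.8}
$$

**Step 3: reduction to finitely many pieces of the Gaussian.** The measure $\nu_{\hat f}$ depends on the noise and on the adversary. We replace it by a member of a fixed finite family.

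By (F6), choose an $(\eta/\sqrt\alpha)$-net $f_1,\dots,f_N\in\mathcal F$ in $L^2(\bar\gamma)$, independent of the data, with $\log N\le C\alpha W^2/\eta^2$. By (A.4),
$$
\frac{\log(2N)}m\le\frac1{\alpha n}+\frac{CW^2}{\eta^2n}\le\frac{C\eta^2}{\alpha M^2}. \tag{A.9}
$$
Write $\nu_j=\nu_{f_j}$, and define
$$
V_j(Z)=\sup_{f\in\mathcal F}\Big[\frac1m\sum_{i\in S}f(z_i)-\int f\,d\nu_j\Big]+\Big|\frac1m\sum_{i\in S}\langle\mu,z_i\rangle-\int\langle\mu,z\rangle\,d\nu_j(z)\Big| .
$$
The function $V_j$ is convex and $2M$-Lipschitz for $\|\cdot\|_S$. It is nonnegative because $0\in\mathcal F$.

Let $f_j$ be a net point nearest to $\hat f$. Every probability measure $\nu\le\bar\gamma/\alpha$ satisfies
$$
\int|\hat f-f_j|\,d\nu\le\alpha^{-1/2}\|\hat f-f_j\|_{L^2(\bar\gamma)}\le\eta/\alpha .
$$
Hence $\int h_{\hat f}\,d\nu_j\le q(f_j)+\eta/\alpha\le q(\hat f)+2\eta/\alpha$. Inserting this in (A.8) and solving the quadratic inequality, we find, for this $j$ and every $Z$ with rows in $\mathbb B$,
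$$
\|\Delta\|_S\le\|\epsilon-Z\|_S+\sqrt{V_j(Z)+4\eta/\alpha}. \tag{A.10}
$$

**Step 4: transporting the noise.** By (F1), applied independently to each row, there is a standard Gaussian matrix $Y=(y_i)_{i\in S}$ with $\mathbb E[Y\mid\epsilon]=\epsilon$. Let $T_j$ be the optimal map from $\gamma$ to $\nu_j$, applied row by row. It takes values in $\mathbb B$ and is 1-Lipschitz by (F3). Put
$$
A=\max_{j\le N}\|Y-T_jY\|_S,\qquad V=\max_{j\le N}V_j(T_jY).
$$
In (A.10), take $Z=\mathbb E[T_jY\mid\epsilon]$, which is defined in advance for each of the $N$ indices. By Jensen's inequality, almost surely and simultaneously for all admissible $X$,
$$
\|\Delta\|_S\le\mathbb E[A\mid\epsilon]+\sqrt{\mathbb E[V\mid\epsilon]+4\eta/\alpha}.
$$
The right side does not involve the rows outside $S$. Therefore
$$
\Big(\mathbb E\sup_X\|\Delta\|_S^2\Big)^{1/2}\le(\mathbb EA^2)^{1/2}+\sqrt{\mathbb EV+4\eta/\alpha}. \tag{A.11}
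$$

We first bound $A$. By (F4), $\gamma(\mathbb B)\ge1-1/n$, so $\gamma(A_{f_j})\ge\alpha(1-1/n)$. By (F2),
$$
\mathbb E\|Y-T_jY\|_S\le W_2(\gamma,\nu_j)\le\sqrt{2\log(1/\alpha)}+\frac2{\sqrt n}.
$$
The map $Y\mapsto\|Y-T_jY\|_S$ is $(2/\sqrt m)$-Lipschitz for the Frobenius norm. So (F4), (A.4) and (A.9) give
$$
(\mathbb EA^2)^{1/2}\le\sqrt{2\log(1/\alpha)}+C\eta/\sqrt\alpha .
$$

Next we bound $V$. The rows of $T_jY$ are i.i.d. with law $\nu_j$. Fact (F6), and a variance bound for the linear term, give $\mathbb EV_j(T_jY)\le(CW+M\rho)/\sqrt m$. The map $Y\mapsto V_j(T_jY)$ is $(2M/\sqrt m)$-Lipschitz. By (F4), (A.4) and (A.9),
$$
\mathbb EV\le\frac{CW}{\sqrt m}+CM\sqrt{\frac{\log(2N)}m}\le\frac{C\eta}{\sqrt\alpha}.
$$
Since $\eta\le1$ and $\alpha\le1$, substituting both bounds in (A.11) proves (5.2). ∎

### D. Proof of Corollary 2.1

Let $\alpha_j=|S_j|/n$ and $w_j=|S_j|/\sum_l|S_l|$. Then $\sum_jw_j/\alpha_j\le K$. By Jensen's inequality, $\sum_jw_j\log(1/\alpha_j)\le\log K$. Apply Theorem 2 to each cluster and use Minkowski's inequality:
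$$
\sqrt{\mathcal R}\le\Big(2\sum_jw_j\log\frac1{\alpha_j}\Big)^{1/2}+C\Big(\eta\sum_j\frac{w_j}{\alpha_j}\Big)^{1/2}\le\sqrt{2\log K}+C\sqrt{K\eta}.\qquad∎
$$

### E. Proof of Corollary 2.2

Condition on the outliers. The estimator is permutation equivariant, so the errors within a cluster are exchangeable. Theorem 2 then gives $\mathbb E|\hat u_i-\mu_j|\le r$ for each $i\in S_j$. Since $P$ is convex, $\hat U$ is a 1-Lipschitz function of the noise. By (F4),
$$
\mathbb P(|\hat u_i-\mu_j|\ge r+t)\le e^{-t^2/2},\qquad t\ge0. \tag{A.12}
$$

Call $i\in S_j$ *good* if $|\hat u_i-\mu_j|\le s$. Let $\Omega$ be the event that at most $\alpha n/8$ cluster points are not good. By (A.12) and Markov's inequality, $\mathbb P(\Omega)\ge1-\delta$.

On $\Omega$, each cluster has at least $7\alpha n/8$ good points, and their fitted centroids are all cores. At most $3\alpha n/8$ indices, outliers included, are not good. So every core is within $2s$ of the fitted centroid of a good point, and hence within $3s$ of a centre.

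Cores near the same centre are at most $6s$ apart. Cores near different centres are at least $D-6s>6s$ apart. Step 3 of Algorithm 1 therefore chooses exactly one core per centre.

A point $i\in S_j$ can then be misassigned only if $|\hat u_i-\mu_j|\ge D/2-3s$. Since $r\le s$, the result follows from (A.12) with $t=D/2-4s$. ∎

### F. Proof of Theorem 3

**(a)** Let $\theta=2\sqrt{(\log k)/d}$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $\theta$ with probability at most $k^{-2}$. So there are unit vectors $v_1,\dots,v_k$ with pairwise inner products at most $\theta$.

Let $a^2=2(1-\delta)\log k$. Give each observation an independent centre $av_J$, with $J$ uniform on $\{1,\dots,k\}$. The worst-case risk is at least the Bayes risk for one observation $x$. If $J'$ is a conditionally independent draw from the posterior of $J$, that risk equals
$$
a^2\big(1-\mathbb E\langle v_J,v_{J'}\rangle\big)\ge a^2\big(1-\theta-\mathbb P(J'=J)\big).
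$$
Let $\ell_j$ be the density of $N(av_j,I_d)$ relative to $\gamma$, and let $p_j(x)$ be the posterior probabilities. For any $y$,
$$
\mathbb P(J'=J)=\frac1k\sum_j\int\ell_jp_j\,d\gamma\le\mathbb P(\log\ell_J(x)>y)+\frac{e^y}k .
$$
Here $\log\ell_J(x)\sim N(a^2/2,a^2)$. With $y=(1-\delta/2)\log k$, each term on the right is at most $k^{-\delta^2/16}$. This proves (a).

**(b)** Subtract a constant so that $\varphi\ge0=\varphi(0)$. Let $r^2$ be the worst-case risk and $M_0=\min(M,\sqrt d)$. Let $\kappa M_0$ be the maximum of $\varphi$ on the ball of radius $M_0$, attained at $M_0v$ with $|v|=1$.

*Case 1: $n\kappa\le\sqrt d/2$.* Put all centres at $0$, and use (A.1) with $u_i'=M_0\epsilon_i/(2|\epsilon_i|)$. We have $P(U')/n\le n\kappa M_0/2\le M_0\sqrt d/4$ and $P(\hat U)\ge0$. Take expectations and use $\mathbb E|\epsilon_i|\ge\sqrt{2d/\pi}$ and Cauchy–Schwarz:
$$
\frac{M_0\sqrt d}4\ge\frac{M_0}2\sqrt{\frac{2d}\pi}-r\sqrt d-\frac{rM_0}2 .
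$$
Since $M_0\le\sqrt d$, this gives $r\ge M_0/11$.

*Case 2: $n\kappa>\sqrt d/2$.* Let $p$ be a subgradient of $\varphi$ at $M_0v$. For $|w|\le M_0$, we have $\langle p,w-M_0v\rangle\le\varphi(w)-\kappa M_0\le0$. Hence $p=\kappa'v$ for some $\kappa'\ge0$, and taking $w=0$ shows that $\kappa'\ge\kappa$. Together with $\varphi\ge0$, this yields
$$
\varphi(w)\ge\kappa(\langle v,w\rangle-M_0)\qquad\text{for all }w.
$$
Put half of the centres at $M_0v$ and half at $-M_0v$. Summing over the $n^2/4$ pairs in different clusters gives
$$
\frac{\mathbb EP(\hat U)}n\ge\frac{n\kappa}4(M_0-2r).
$$
Let $U$ be the true centroid matrix and $\Delta=\hat U-U$. By (A.1) with $U'=0$,
$$
\frac{\mathbb EP(\hat U)}n\le\frac1n\,\mathbb E\sum_i\langle\epsilon_i-\Delta_i,\ u_i+\Delta_i\rangle\le r\sqrt d+rM_0\le2r\sqrt d .
$$
So either $r\ge M_0/2$ or $16r\ge M_0-2r$. In all cases $r\ge M_0/18$. ∎

### G. Proof of Theorem 4

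Put $b=\lambda\sqrt{2/\pi}\in(1,R)$. Let $S_\pm$ index the points in the two balls, let $\bar x_\pm$ be their sample means, and let $v$ be the unit vector along $\bar x_+-\bar x_-$. Choose $c$ so that the half-spaces $H_\pm=\{z:\pm(\langle v,z\rangle-c)>0\}$ have $\nu_0$-masses $|S_\pm|/n$. The conditional means of $\nu_0$ on them have the form $\pm b_\pm v$. Almost surely, $v\to e_1$, $c\to0$ and $b_\pm\to b$.

Define $u_i=\bar x_\pm\mp b_\pm v$ for $i\in S_\pm$. For large $n$, the first value minus the second is a positive multiple of $v$, because $b<R$. Therefore every coupling in (4.1) with $Z\in H_\pm$ on $\{I\in S_\pm\}$ is optimal for $U$.

Suppose some such coupling satisfies $\mathbb E[Z\mid I=i]=x_i-u_i$ for all $i$. Then $X-U\in\partial P(U)$, so $\hat U=U$ and the theorem follows. By (F1) and symmetry, it suffices to prove that $\zeta_n\preceq\nu_n$ for all large $n$. Here $\zeta_n$ is the centred empirical law of the points in $S_+$, and $\nu_n$ is the centred version of $\nu_0(\cdot\mid H_+)$.

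**The limiting comparison.** Let $e$ be uniform on the unit ball, and let $\nu_\infty$ be the centred version of $\nu_0(\cdot\mid z_1>0)$. We claim that
$$
\operatorname{law}(be)\preceq\operatorname{Unif}[-b,b]^d\preceq\nu_\infty. \tag{A.13}
$$
Given the earlier coordinates, each coordinate of $be$ has a symmetric unimodal density on $[-b,b]$. It is thus a mixture of uniform laws on centred subintervals, and is dominated by $\operatorname{Unif}[-b,b]$. Replacing the coordinates one at a time, from last to first, proves the first relation.

The second relation compares product measures, so it can be checked coordinatewise. A half-normal variable with mean $b$ has a decreasing density. It can therefore be written as $\omega\omega'$, with $\omega$ uniform on $[0,1]$, $\omega'$ independent of $\omega$, and $\mathbb E\omega'=2b$. Its conditional mean given $\omega$ is uniform on $[0,2b]$, which handles the first coordinate. For the others, $\operatorname{Unif}[-b,b]$ is dominated by the law of $b\operatorname{sign}(g)=\mathbb E[\lambda g\mid\operatorname{sign}g]$, where $g\sim N(0,1)$. This proves (A.13).

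**Passing to the sample.** Work on the almost sure event that the limits above hold and $\zeta_n\to\operatorname{law}(e)$ weakly. Suppose $\zeta_n\preceq\nu_n$ fails along a subsequence. Both laws are centred. After subtracting affine functions and rescaling, we obtain convex functions $\varphi_n\ge0$ with
$$
\varphi_n(0)=0,\qquad\int\varphi_n\,d\zeta_n=1>\int\varphi_n\,d\nu_n .
$$
On the open half-space $\{z_1>-b\}$, the densities of $\nu_n$ converge locally uniformly to the positive density of $\nu_\infty$. A convex function is bounded at a point by its average over a ball centred there. So the $\varphi_n$ are eventually uniformly bounded on each compact subset of this half-space. A further subsequence converges there locally uniformly to a convex $\varphi\ge0$ with $\varphi(0)=0$.

The supports of $\zeta_n$ lie in balls of radius $1+o(1)<b$ about the origin. Hence $\mathbb E\varphi(e)=1$. Fatou's lemma, (A.13), and the inequality $\varphi(bz)\ge b\varphi(z)$ now give
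$$
1\ge\int\varphi\,d\nu_\infty\ge\mathbb E\varphi(be)\ge b>1,
$$
a contradiction. ∎
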